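# THE OPTIMAL NUMBER OF OUTLIERS FOR TRANSFORM BASED PRECONDITIONERS OF BANDED TOEPLITZ MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boman and Koltracht showed that a section of order $n>2b+1$ of an infinite, symmetric, positive definite Toeplitz matrix of half-bandwidth $b$ has a positive definite sine transform preconditioner that leaves at most $2(b-1)$ eigenvalues different from 1. We remove the hypothesis on the infinite matrix and lower the count to $2\lfloor b/2\rfloor$. The new preconditioner exists for every real, symmetric, positive definite banded Toeplitz matrix. It has the form $T\Lambda T^*$, where $\Lambda$ is diagonal and $T$ is a square submatrix of a sine matrix. In exact arithmetic it is set up and applied in $O(n\log n)$ operations. We then prove that both counts are best possible for fixed $b\ge2$ and large $n$. In the worst case, a nonsingular $T$ chosen independently of the matrix leaves at least $2\lfloor b/2\rfloor$ eigenvalues outside an interval about 1 that depends only on $b$, and a unitary $T$ leaves at least $2(b-1)$. Accordingly, the new transform is not orthogonal, and its condition number grows with $n$.

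**Key words.** Toeplitz matrix, preconditioner, fast sine transform, outlying eigenvalues, lower bounds

**AMS subject classifications.** 65F08, 65F10, 65T50, 15B05

## 0. Introduction

Let $A=(a_{|i-j|})_{i,j=1}^n$ be a real, positive definite Toeplitz matrix with $a_j=0$ for $j>b$. A preconditioner $P$ for the conjugate gradient algorithm should be positive definite, should be cheap to set up and to invert, and should leave few eigenvalues of $P^{-1}A$ away from 1. The usual way to keep the cost low is to make $P$ diagonal with respect to a fast transform.

Strang's circulant [14] uses the Fourier transform and leaves at most $2b$ eigenvalues different from 1. Boman and Koltracht [5] use the sine transform and obtain at most $2(b-1)$. Their main theorem [5, Thm. 4.2] says that this preconditioner, $P_b$, is positive definite when $2b+1<n$ and $A$ is a section of an *infinite* positive definite banded Toeplitz matrix. Positive definiteness of $A$ alone is not enough. The same matrix algebra had been studied by Bini and Capovani [1] and used for preconditioning by Bini and Di Benedetto [3].

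Much of the later work enlarges the class of generating functions; see [7], [12], [11]. The Frobenius-optimal sine preconditioner of Chan, Ng, and Wong [6] is positive definite whenever $A$ is, but it does not in general differ from a banded $A$ by a matrix of low rank. The closest earlier construction is that of Hanke and Nagy [10]. They embed $A$ in a circulant of order $n+b$, invert its positive eigenvalues, and take a block of the result as $P^{-1}$. Their bound on the number of outlying eigenvalues is $b+\nu\le2b$, where $\nu$ is the number of nonpositive eigenvalues of the circulant.

Lower bounds are known for related problems. Serra Capizzano and Tyrtyshnikov [13] rule out proper clustering by unitary algebras for multilevel matrices. Bini and Capovani [2] bound the tensor rank of banded Toeplitz matrices, which concerns exact representations by a fixed set of rank one matrices. We know of no result that determines how few outlying eigenvalues an arbitrary transform can leave.

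In this paper we determine that number for preconditioners $T\Lambda T^*$ with $T$ square and $\Lambda$ diagonal. There are three results.

1. Every positive definite $A$ as above has a positive definite preconditioner of this form that leaves at most $2\lfloor b/2\rfloor$ eigenvalues different from 1 and costs $O(n\log n)$ operations (Theorem 3.1). No infinite matrix is involved. The transform comes from a finite list, and under the hypothesis of [5] a single transform serves for all $A$ with given $n$ and $b$. The count is smaller than that of [5] for every $b\ge3$, and it has no term like the $\nu$ of [10].
2. For $b\ge2$ and large $n$, no fixed nonsingular transform, fast or not, does better in the worst case. This remains true if eigenvalues within a small fixed distance of 1 are not counted (Theorem 4.4). If all eigenvalues different from 1 are counted and $n\ge14b$, no countable list of transforms does better either (Theorem 4.6).
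3. For $b\ge2$ and large $n$, no fixed unitary transform improves on $2(b-1)$ in the worst case (Theorem 4.4). Thus the count in [5] cannot be lowered by any of the diagonal spaces considered there.

These results describe the limits of transform based preconditioning. We do not claim an advantage over direct band solvers such as those in [4]. Operation counts refer to exact arithmetic, and rounding errors are not analyzed.

Section 1 fixes the notation. Section 2 introduces the new transform, and §3 builds the preconditioner from it. The lower bounds are proved in §4.

## 1. Symbols and outliers

Let $\mathcal P_b$ be the space of real polynomials in $x$ of degree at most $b$. The *symbol* of $A$ is the polynomial $f\in\mathcal P_b$ given by

$$f(2\cos\theta)=a_0+2\sum_{j=1}^b a_j\cos j\theta ,$$

and we write $A=A_n(f)$. The hypothesis of [5, Thm. 4.2] amounts to $f>0$ on $[-2,2]$.

Define $L$ on $\ell^2(\mathbb Z)$ by $(Lp)_j=p_{j-1}+p_{j+1}$, and identify $\mathbb C^n$ with the sequences supported in $\{1,\dots,n\}$. Then $A_n(f)$ is the compression of $f(L)$ to $\mathbb C^n$. Throughout,

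$$d=\lfloor b/2\rfloor .$$

DEFINITION 1. *Let $A$ and $P$ be positive definite and let $\varepsilon\ge0$. An $\varepsilon$-outlier is an eigenvalue of $P^{-1}A$ outside $[1-\varepsilon,1+\varepsilon]$, counted with multiplicity. An outlier is a $0$-outlier.*

The number of outliers is $\operatorname{rank}(A-P)$. If it is $r$, the preconditioned conjugate gradient algorithm terminates in at most $r+1$ steps.

## 2. $T$-congruent matrices

DEFINITION 2. *For a nonsingular complex matrix $T$, let $C_T$ be the space of all matrices $T\Lambda T^*$ with $\Lambda$ real and diagonal.*

Boman and Koltracht work with the space $D_T$ of matrices $T\Lambda T^{-1}$. The Hermitian elements of $D_T$ commute, so they all lie in $C_U$ for a single unitary $U$. As far as positive definite preconditioners are concerned, their setting is therefore the unitary case of Definition 2. But solving a system with $T\Lambda T^*$ requires only that $T^{-1}$ and its adjoint be fast.

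### 2.1. The punctured sine transform

For an order $N$, put

$$\theta_k=\frac{k\pi}{N+1},\qquad x_k=2\cos\theta_k,\qquad S=\sqrt{\frac2{N+1}}\,\bigl(\sin j\theta_k\bigr)_{j,k=1}^N .$$

The matrix $S$ is symmetric and orthogonal, and it can be applied in $O(N\log N)$ operations for every $N$. Its column $s_k$ is symmetric under reversal of the coordinates when $k$ is odd, and skew when $k$ is even.

DEFINITION 3. *Let $0\le t<N/2$, and let $\mathcal D\subset\{1,\dots,N\}$ consist of $t$ odd and $t$ even indices. The punctured sine matrix $V=V(\mathcal D)$ is obtained from $S$ by deleting the first $t$ rows, the last $t$ rows, and the columns indexed by $\mathcal D$.*

Inverting $V$ is a problem of recovering erased values. The next proof borrows two devices from erasure decoding of Reed–Solomon codes: differentiating a product with a locator polynomial, as in Forney's formula, and evaluating the locator by a convolution of logarithms [8].

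LEMMA 2.1. *The matrix $V$ is nonsingular. After a precomputation of $O(N\log N)$ real operations, among them $O(N)$ logarithms and exponentials, each of $V^{-1}$ and $V^{-T}$ can be applied with six sine transforms and $O(N)$ further operations.*

*Proof.* Regard a vector $p$ of length $N-2t$ as a vector of length $N$ with $t$ zeros at each end. Then $V^Tp=y$ means that $(Sp)_k=y_k$ for $k\notin\mathcal D$.

Suppose $y=0$. The symmetric part of $p$ is then a combination of the $t$ vectors $s_k$ with $k\in\mathcal D$ odd, and its first $t$ entries vanish. Since $\sin j\theta/\sin\theta$ is a polynomial of exact degree $j-1$ in $\cos\theta$, the corresponding $t\times t$ matrix $(\sin j\theta_k)$ is nonsingular. So the symmetric part is zero, and likewise the skew part. Hence $V$ is nonsingular.

Now let $y$ be supported on odd indices; even indices are treated in the same way. The skew part of the solution $p$ is annihilated by $V^T$, so $p$ is symmetric and $(Sp)_k=0$ for all even $k$. It remains to find $(Sp)_k$ for odd $k\in\mathcal D$. Set

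$$q(x)=\prod_{k\in\mathcal D,\ k\text{ odd}}(x-x_k),\qquad w=q(L)p,\qquad \phi_p(\theta)=\sqrt{\frac2{N+1}}\sum_jp_j\sin j\theta .$$

The vector $w$ is supported in $\{1,\dots,N\}$, and $\phi_w(\theta)=q(2\cos\theta)\phi_p(\theta)$. Thus $(Sw)_k=q(x_k)y_k$ for odd $k\notin\mathcal D$, and all other entries of $Sw$ are zero. One transform gives $w$.

For odd $k\in\mathcal D$, differentiation gives

$$\phi_w'(\theta_k)=-2\sin\theta_k\,q'(x_k)\,(Sp)_k .$$

Also $2\sin\theta_k\,\phi_w'(\theta_k)=(S\tilde w)_k$, where $\tilde w_j=(j-1)w_{j-1}-(j+1)w_{j+1}$ for $1\le j\le N$. A second transform therefore gives the missing entries

$$(Sp)_k=-\frac{(S\tilde w)_k}{4\sin^2\theta_k\;q'(x_k)},$$

and a third gives $p$. This expresses $V^{-T}$ as a sum of two products, each made of three copies of $S$ and a bounded number of matrices with $O(N)$ nonzero entries. Transposing gives $V^{-1}$.

The numbers to be precomputed are the products of $x_j-x_k$ over the indices $k\ne j$ of one parity in $\mathcal D$. Their signs are found by counting. Since

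$$|x_j-x_k|=\Bigl|2\sin\frac{(j-k)\pi}{2N+2}\Bigr|\,\Bigl|2\sin\frac{(j+k)\pi}{2N+2}\Bigr|,$$

the logarithms of their moduli are obtained from one Toeplitz and one Hankel product with an indicator vector, with the terms $k=j$ omitted. □

If the deleted columns are evenly spread, $\|V^{-1}\|$ is of order $\sqrt{N/t}$.

LEMMA 2.2. *Let $t\ge1$. Every punctured sine matrix satisfies $\sigma_{\min}(V)^2\le4t/(N+1)$. If $N+1\ge8t$, there is a set $\mathcal D$, depending only on $N$ and $t$, for which*

$$\sigma_{\min}(V)^2\ge\frac{t+1}{2(N+1)} .$$

*Proof.* Permute the rows and columns of $S$ into the form $\begin{pmatrix}V&B\\ *&W\end{pmatrix}$. From $VV^T=I-BB^T$ and $W^TW=I-B^TB$ we get $\sigma_{\min}(V)=\sigma_{\min}(W)$. Each column of $W$ has squared norm at most $4t/(N+1)$, which proves the first claim.

Taking normalized sums and differences of mirror rows turns $W$ into a direct sum of two blocks $2(N+1)^{-1/2}\Sigma$, one for each parity. Here $\Sigma=(\sin i\theta_{k_j})_{i,j=1}^t$, and $k_1,\dots,k_t$ are the deleted indices of that parity.

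Choose $k_j$ to be an integer of the given parity nearest to $j(N+1)/(t+1)$. Then $0\le k_j\le N+1$ and $\theta_{k_j}=\varphi_j+\delta_j$, with $\varphi_j=j\pi/(t+1)$ and $|\delta_j|\le\pi/(8t)$. Let $c=\sqrt{(t+1)/2}$. The matrix $(\sin i\varphi_j)$ is $c$ times an orthogonal matrix, and $(\cos i\varphi_j)$ is $c$ times a submatrix of the orthogonal cosine matrix of type I. In the Taylor expansion of $\Sigma$ in the $\delta_j$, the term of order $m$ therefore has norm at most $c(\pi/8)^m/m!$. Hence

$$\sigma_{\min}(\Sigma)\ge c\,(2-e^{\pi/8})>c/2 .$$

In particular the $k_j$ are distinct and differ from $0$ and $N+1$. The second claim follows. □

## 3. Punctured sine preconditioners

### 3.1. Banded matrices

Let $A=A_n(f)$ with $f\in\mathcal P_b$ and $1\le b<n$, and take $N=n+2d$. By [5, Lemma 2.2], the matrix

$$\hat A=\sum_{k=1}^Nf(x_k)\,s_ks_k^T$$

has entries $a_{|i-j|}-a_{i+j}-a_{2N+2-i-j}$. Since $2d+2>b$, its central block of order $n$ is $A$. This embedding is known [1], and it is used in [5, §3] to multiply by $A$. We use it as follows.

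ALGORITHM 1.

1. Compute $f(x_1),\dots,f(x_N)$.
2. Choose $t\le d$ and a set $\mathcal D$ of $t$ odd and $t$ even indices that contains every $k$ with $f(x_k)\le0$.
3. Let $V=V(\mathcal D)$, $\Lambda=\operatorname{diag}(f(x_k))_{k\notin\mathcal D}$, and $M=V\Lambda V^T$.
4. Let $P^{-1}$ be the central block of order $n$ of $M^{-1}$.

The main case is $t=d$, where $M$ has order $n$ and $P=V\Lambda V^T\in C_V$. The case $t=0$, when step 2 permits it, is the sine analogue of the preconditioner of [10].

THEOREM 3.1. *Let $A$ be a real, symmetric, positive definite Toeplitz matrix of order $n$ and half-bandwidth at most $b$, where $1\le b<n$. Then step 2 can always be carried out with $t=d$. For every permitted choice of $t$ and $\mathcal D$, the matrix $P$ is positive definite and leaves at most $2\lfloor b/2\rfloor$ outliers. The setup and each solution of a system with $P$ take $O(n\log n)$ operations.*

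*Proof.* The symmetric vectors of length $N$ form an invariant subspace of $\hat A$, with eigenvalues $f(x_k)$ for odd $k$. Those that vanish in the first and last $d$ positions form a subspace of codimension $d$ in it. On this subspace $\hat A$ is positive definite, because $A$ is. Hence at most $d$ odd indices have $f(x_k)\le0$. The skew vectors give the same bound for even indices. There are at least $d$ indices of each parity, so $t=d$ is permitted.

The entries of $\Lambda$ are positive and $V$ is nonsingular by Lemma 2.1. Therefore $M$, $M^{-1}$, and $P$ are positive definite.

Partition $M$ so that $M_{11}$ is its central block of order $n$ and $M_{22}$ has order $2(d-t)$. Then $P=M_{11}-M_{12}M_{22}^{-1}M_{21}$. If $v_k$ consists of the central $n$ entries of $s_k$, then $A=\sum_kf(x_k)v_kv_k^T$, and $M_{11}$ is the same sum over $k\notin\mathcal D$. Thus

$$A-P=\sum_{k\in\mathcal D}f(x_k)\,v_kv_k^T+M_{12}M_{22}^{-1}M_{21}. \tag{1}$$

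The rank of the right side is at most $2t+2(d-t)=2d$.

Step 1 is one fast transform. To apply $P^{-1}$, pad the vector with zeros, apply $V^{-T}\Lambda^{-1}V^{-1}$, and keep the central entries. Lemma 2.1 gives the cost. □

Under the hypothesis of [5] we can also bound the size of the outliers.

COROLLARY 3.2. *Suppose that $0<f_{\min}\le f\le f_{\max}$ on $[-2,2]$. Then every choice in step 2 is permitted, so $V$ may be fixed independently of $f$, and all outliers exceed 1.*

(a) *If $t=0$, then $\lambda_{\min}(P)\ge f_{\min}$ and the outliers are at most $f_{\max}/f_{\min}$.*

(b) *If $b\ge2$, $n\ge3b$, $t=d$, and $\mathcal D$ is as in Lemma 2.2, then the outliers are at most*
$$\frac{2(N+1)}{d+1}\cdot\frac{f_{\max}}{f_{\min}} .$$

*Proof.* By (1), $P\le A\le f_{\max}I$. In case (a), $P^{-1}$ is a principal submatrix of $\hat A^{-1}\le f_{\min}^{-1}I$. In case (b), $N+1\ge8d$ and $P\ge f_{\min}\sigma_{\min}(V)^2I$. □

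Case (a) retains the uniform bound on $P^{-1}$ of [5, Cor. 4.3]. Case (b) gives it up in exchange for a square transform. When $f$ changes sign, part of $\mathcal D$ may be forced, and we claim no bound on the size of the outliers.

*Example.* Let $n=9$, $b=3$, and $(a_0,a_1,a_2,a_3)=(38,0,20,1)$. The matrix with ones on the second off-diagonals is the adjacency matrix of two paths, on five and four vertices. Hence $\lambda_{\min}(A)\ge38-20\sqrt3-2>0$. The preconditioner $P_3$ of [5] has the eigenvalue $f(0)=-2$, and $A-P_3$ has rank 4. In Algorithm 1 we have $N=11$ and

$$f(x_k)=38+40\cos\frac{k\pi}6+2\cos\frac{k\pi}4 ,$$

which is positive except at $k=6$. With $\mathcal D=\{5,6\}$ we obtain a positive definite $P$ with two outliers.

### 3.2. Nonbanded matrices

As in [5, §4.2], a full matrix can be treated through a banded approximation. Here too no infinite matrix is needed.

COROLLARY 3.3. *Let $A$ be a real, symmetric, positive definite Toeplitz matrix. Let $A'$ be a real symmetric Toeplitz matrix of half-bandwidth at most $b$, $1\le b<n$, with $\|A-A'\|\le\eta\lambda_{\min}(A)$ and $\eta<1$. Then Algorithm 1, applied to $A'$, gives a positive definite $P$ such that all but at most $2\lfloor b/2\rfloor$ eigenvalues of $P^{-1}A$ lie in $[(1+\eta)^{-1},(1-\eta)^{-1}]$.*

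*Proof.* We have $(1-\eta)A\le A'\le(1+\eta)A$, so Theorem 3.1 applies to $A'$. By the minimax principle, the ratio of the $j$th eigenvalues of $P^{-1}A$ and $P^{-1}A'$ lies in the stated interval for each $j$. □

## 4. Arbitrary transforms

We now show that the counts $2\lfloor b/2\rfloor$ and $2(b-1)$ cannot be lowered. The diagonal factor may depend on the symbol in any way. The plan is to show that a transform with few outliers acts as a quadrature rule on a large subspace, and then to count the nodes that such a rule needs.

### 4.1. Neutral subspaces

The first lemma is a standard tool in the study of matrices of bounded rank; compare [9].

LEMMA 4.1. *Let $R(\tau)$ be a differentiable family of Hermitian matrices with $\operatorname{rank}R(\tau)\le\operatorname{rank}R(0)$ for small $\tau$. Then the form of $R'(0)$ vanishes on $\ker R(0)\times\ker R(0)$.*

*Proof.* Partition $R(\tau)$ according to the range and kernel of $R(0)$. For small $\tau$ the first diagonal block is invertible, so its Schur complement is zero. That complement equals $\tau R'(0)_{22}+o(\tau)$. □

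Let $Y$ be a linear operator on a vector space. For a subspace $E$, write

$$E_j=E+YE+\dots+Y^jE .$$

DEFINITION 4. *The subspace $E$ is wide if $\dim(E_j/E)-2j$ is bounded below as $j\to\infty$.*

The factor 2 will come from the two ends of the Toeplitz matrix.

LEMMA 4.2. *If $E$ is wide, $F\supset E$, and $\dim(F/E)<\infty$, then $\dim(F_j/F)\ge2j$ for all $j$.*

*Proof.* Suppose that $F_1=F+\operatorname{span}(v)$. Then $F_j=F+\operatorname{span}(v,\dots,Y^{j-1}v)$, so $\dim(E_j/E)\le j+\dim(F/E)$ for all $j$, a contradiction. This proves the case $j=1$. In general, either $F_j/F$ is infinite dimensional, or that case applies to each of $F,F_1,\dots,F_{j-1}$. □

Now let $\mathcal H$ and $\mathcal G$ be complex Hilbert spaces with bounded self-adjoint operators $L$ and $X$, respectively. On $\mathcal H\oplus\mathcal G$ define

$$Y=L\oplus X,\qquad [(p,y),(p',y')]=\langle p,p'\rangle-\langle y,y'\rangle . \tag{2}$$

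Then $[Yu,u']=[u,Yu']$. A subspace $K$ is *neutral* if $[K,K]=0$. A neutral subspace projects injectively into $\mathcal G$. We call the codimension of its image its *defect*, written $\operatorname{def}K$. If $K\subset K'$ are neutral, then

$$\operatorname{def}K=\operatorname{def}K'+\dim(K'/K). \tag{3}$$

Part (a) of the next lemma is a form of the classical lower bound for the number of nodes of a cubature rule [15]. Part (b) is the key to the unitary case.

LEMMA 4.3. *Let $b\ge2$, and let $K\subset\mathcal H\oplus\mathcal G$ satisfy*

$$[g(Y)K,K]=0\quad\text{for all }g\in\mathcal P_b,\qquad \operatorname{def}K\le r<\infty . \tag{4}$$

*Suppose that every subspace of finite codimension in $K$ is wide.*

(a) *Then $r\ge2\lfloor b/2\rfloor$.*

(b) *If, moreover, some $f\in\mathcal P_b$ of exact degree $b$ satisfies*

$$[f(Y)u,f(Y)u]\ge0\quad\text{for all }u\in K, \tag{5}$$

*then $r\ge2(b-1)$.*

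*Proof.* (a) Since $2d\le b$, the space $K_d$ is neutral. By (3) and Lemma 4.2, $r\ge\dim(K_d/K)\ge2d$.

(b) The same inequality shows that $K_1/K$ is finite dimensional, and hence so is every $K_j/K$. Therefore

$$E^0=\{u\in K:\ Y^ju\in K\text{ for }0\le j\le2b-1\}$$

has finite codimension in $K$. It is wide and has finite defect.

Call a pair of subspaces $(K,E)$ *admissible* if $K$ satisfies (4) and (5), and

$$E\supset E^0,\qquad E_{b-1}\subset K,\qquad [Y^jE,E]=0\quad(0\le j\le4b-2). \tag{6}$$

The last condition says that $E_{2b-1}$ is neutral. The given $K$ and $E^0$ form an admissible pair. From now on let $(K,E)$ be an admissible pair for which $\operatorname{def}E$ is as small as possible.

Put $\beta(u,u')=[f(Y)u,f(Y)u']$. This form is positive semidefinite on $K$ and vanishes on $E_{b-1}$. By the Cauchy–Schwarz inequality, $[f(Y)^2E_{b-1},K]=0$. By (4) we also have $[E_{2b-1},K]=0$. A polynomial of degree at most $3b-1$, divided by $f^2$, has a quotient of degree at most $b-1$ and a remainder of degree at most $2b-1$. Hence

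$$[E_{3b-1},K]=0 . \tag{7}$$

We claim that

$$K\cap E_{2b-1}\subset E_b . \tag{8}$$

Suppose not. Then some $v\in K$ lies in $E_m$ but not in $E_{m-1}$, where $b+1\le m\le2b-1$. Write $v=Y^mw+v'$ with $w\in E$ and $v'\in E_{m-1}$. Necessarily $Yw\notin E$.

For $w'\in E$, (7) gives $[v,Y^{4b-1-m}w']=0$. The contribution of $v'$ vanishes by (6), so

$$[Y^{4b-1}w,E]=0 . \tag{9}$$

Since $4b-m\le3b-1$, (7) also gives $[v,Y^{4b-m}w]=0$. Now the contribution of $v'$ vanishes by (6) and (9), so $[Y^{4b}w,w]=0$. It follows that $E'=E+\operatorname{span}(Yw)$ satisfies the last condition in (6).

Set $u=Y^bw$, so that $E'_{b-1}=E_{b-1}+\operatorname{span}(u)$, and let

$$K'=\{k\in K:\ \beta(k,u)=0\}+\operatorname{span}(u).$$

We check that $(K',E')$ is admissible.

- The form $\beta$ vanishes on $E'_{b-1}$. Hence $E'_{b-1}\subset K'$, and $K'$ satisfies (5).
- For $g\in\mathcal P_b$ we have $g(Y)u\in E_{2b}$, so $[g(Y)u,K]=0$ by (7). Also $[g(Y)u,u]=0$, because $E'_{2b-1}$ is neutral. Thus $K'$ satisfies the first condition in (4).
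- If $u\in K$, then $\beta(K,u)=0$ by the Cauchy–Schwarz inequality, and $K'=K$. If $u\notin K$, we have removed at most one dimension and added one. In both cases $\operatorname{def}K'\le r$.

But $\operatorname{def}E'<\operatorname{def}E$. This contradiction proves (8).

Finally, $K+E_{2b-1}$ is neutral by (4), (6), and (7). Using (3), then (8), and then Lemma 4.2 for the finite dimensional extension $E_b$ of $E^0$, we obtain

$$r\ge\dim\frac{E_{2b-1}}{K\cap E_{2b-1}}\ge\dim\frac{E_{2b-1}}{E_b}\ge2(b-1).\qquad\square$$

### 4.2. A fixed transform

The lower bounds hold already for the symbols in

$$\mathcal U=\{f\in\mathcal P_b:\ |f-1|<1/2\text{ on }[-2,2]\}.$$

For these symbols the infinite matrix is positive definite, and $A_n(f)$ has condition number less than 3.

THEOREM 4.4. *For each $b\ge2$ there are $\varepsilon_0>0$ and $n_0$, depending only on $b$, with the following property. Let $T$ be any nonsingular complex matrix of order $n\ge n_0$. Then there is an $f\in\mathcal U$ such that, for $A=A_n(f)$ and every positive definite $P\in C_T$, the number of $\varepsilon_0$-outliers is at least $2\lfloor b/2\rfloor$. If $T$ is unitary, the same statement holds with $2(b-1)$ in place of $2\lfloor b/2\rfloor$.*

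*Proof.* Fix an integer $r$. Suppose that there are nonsingular matrices $T_i$ of orders $n_i\to\infty$ such that, for each $f\in\mathcal U$, some positive diagonal $\Lambda_i(f)$ gives at most $r$ eigenvalues of $(T_i\Lambda_i(f)T_i^*)^{-1}A_{n_i}(f)$ outside $[1-1/i,1+1/i]$. It suffices to show that $r\ge2d$, and that $r\ge2(b-1)$ if the $T_i$ are unitary.

*Step 1. Normalization.* Split the spectrum of $I-A^{-1/2}PA^{-1/2}$ into the part that comes from these eigenvalues and the rest. This gives Hermitian matrices $\Delta_i(f)$ and $R_i(f)$ with

$$A_{n_i}(f)-T_i\Lambda_i(f)T_i^*=\Delta_i(f)+R_i(f),\qquad\|\Delta_i(f)\|\to0,\quad\operatorname{rank}R_i(f)\le r. \tag{10}$$

We may assume that $\Lambda_i(1)=I$. In the unitary case we simply make this choice, and otherwise we rescale the columns of $T_i$. Then all but at most $r$ singular values of $T_i$ are $1+O(1/i)$. Let $Q_i$ be the unitary polar factor of $T_i^*$. There is a subspace $\mathcal N_i\subset\mathbb C^{n_i}$ of codimension at most $r$ on which $T_i^*-Q_i$ has norm $O(1/i)$.

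On $T_i^*(\mathcal N_i\cap\ker R_i(f))$, which has codimension at most $2r$, the Rayleigh quotient of $\Lambda_i(f)$ is at most $3/2+o(1)$. So for large $i$ at most $2r$ entries of $\Lambda_i(f)$ exceed 2. Let $\Lambda_i'(f)$ be the result of replacing those entries by 2.

*Step 2. Passage to a limit.* Fix a free ultrafilter on the indices $i$. The ultraproduct of a sequence of Hilbert spaces consists of the bounded sequences of vectors, with the limit of the inner products along the ultrafilter, modulo null sequences. Bounded sequences of operators act on it, and algebraic identities and uniform rank bounds are preserved. Subspaces of a fixed finite codimension give a closed subspace of that codimension.

Let $\mathcal H$ be the ultrapower of $\ell^2(\mathbb Z)$, with its operator $L$. Let $\mathcal V\subset\mathcal H$ be the ultraproduct of the spaces $\mathbb C^{n_i}$, and let $\mathcal G$ be a second copy of that ultraproduct, which will hold the transformed vectors. We obtain the compression $A(g)$ of $g(L)$ to $\mathcal V$, a unitary operator $Q:\mathcal V\to\mathcal G$, and commuting self-adjoint operators $\Lambda'(f)$ on $\mathcal G$.

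Let $Z=(Z_i)$ be any sequence of sets $Z_i\subset\{1,\dots,n_i\}$ of bounded size. Define $\mathcal G_Z\subset\mathcal G$ and $\Gamma_Z\subset\mathcal V\oplus\mathcal G_Z$ as the ultraproducts of

$$\mathcal G_{Z,i}=\{y:\ y_k=0\text{ for }k\in Z_i\},\qquad\Gamma_{Z,i}=\{(p,T_i^*p):\ T_i^*p\in\mathcal G_{Z,i}\}.$$

These two spaces have the same dimension. The condition $p\in\mathcal N_i$ defines a subspace of $\Gamma_{Z,i}$ whose codimension equals a constant $c\le r$ along the ultrafilter. On this subspace the second projection is uniformly bounded below. In the limit we therefore have the following facts.

- The space $\Gamma_Z$ contains, with codimension $c$, the graph of $Q$ over a closed subspace of finite codimension in $\mathcal V$.
- The second projection maps this graph injectively onto a subspace of codimension $c$ in $\mathcal G_Z$. Hence the projection $\Gamma_Z\to\mathcal G_Z$ is Fredholm of index zero.

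Suppose that $Z_i$ contains the positions changed in forming $\Lambda_i'(f)$. Then (10) shows that the form

$$\bigl((p,y),(p',y')\bigr)\mapsto\langle A(f)p,p'\rangle-\langle\Lambda'(f)y,y'\rangle \tag{11}$$

has rank at most $r$ on $\Gamma_Z$. Indeed, its radical contains the ultraproduct of the subspaces on which $R_i(f)p=0$. By the first fact above, $A(f)-Q^*\Lambda'(f)Q$ has finite rank.

*Step 3. The dependence on the symbol becomes linear.* Since $1+x/8\in\mathcal U$, we may define

$$X=8\bigl(\Lambda'(1+x/8)-I\bigr).$$

Modulo operators of finite rank, $Q^*XQ$ equals $A(x)$. For $g\in\mathcal P_b$, the matrix $A_n(g)-g(A_n(x))$ annihilates all vectors supported in $\{b+1,\dots,n-b\}$, so its rank is at most $2b$. Consequently

$$A(g)-Q^*g(X)Q\quad\text{has finite rank for every }g\in\mathcal P_b. \tag{12}$$

For $f\in\mathcal U$, it follows that $\Lambda'(f)-f(X)$ has finite rank, say $s$. This operator is an ultraproduct of diagonal matrices. The $(s+1)$st largest modulus of their entries therefore tends to zero along the ultrafilter. So the operator vanishes on $\mathcal G_Z$ whenever $Z_i$ contains the positions of the $s$ entries of largest modulus.

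Use the notation (2), and put $\rho_g(u,u')=[g(Y)u,u']$. This form is linear in $g$. By (11) and the last paragraph, for each $f\in\mathcal U$ there is a $Z$ such that $\rho_f$ has rank at most $r$ on $\Gamma_Z$.

One $Z$ works for all $f$. To see this, note from (12) that the forms $\rho_g$, $g\in\mathcal P_b$, have finite rank on $\Gamma_\emptyset$. Their common radical $\mathcal R$ thus has finite codimension. The rank of $\rho_g$ on $\Gamma_Z$ depends only on the image of $\Gamma_Z$ in the finite dimensional space $\Gamma_\emptyset/\mathcal R$. Choose $Z$ so that this image has the least possible dimension. Comparing $Z$ with $Z\cup Z'$ shows that the image is contained in that of every $\Gamma_{Z'}$. For this $Z$, the rank of $\rho_f$ on $\Gamma_Z$ is at most $r$ for every $f\in\mathcal U$.

*Step 4. Application of Lemma 4.3.* We work in $\mathcal H\oplus\mathcal G_Z$, which is invariant under $Y$. The symbols in $\mathcal U$ for which the rank of $\rho_f$ on $\Gamma_Z$ is largest form a nonempty open set. Choose one of them, $f$, of exact degree $b$, and let $K$ be the radical of $\rho_f$ in $\Gamma_Z$.

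Lemma 4.1, applied to $\rho_f+\tau\rho_g$ on the finite dimensional quotient, gives $[g(Y)K,K]=0$ for all $g\in\mathcal P_b$. In particular, $K$ is neutral and projects injectively into $\mathcal G_Z$. Since $K$ has codimension at most $r$ in $\Gamma_Z$ and the projection has index zero, $\operatorname{def}K\le r$. This is (4).

Next let $E$ have finite codimension in $K$. Its first projection has finite codimension in $\mathcal V$. For $m\in\mathbb Z$, let $\ell_m$ and $\ell_m'$ be the elements of $\mathcal H$ represented by the unit vectors at positions $m$ and $n_i+1-m$. Together these vectors are orthonormal. They belong to $\mathcal V$ for $m\ge1$ and are orthogonal to $\mathcal V$ for $m\le0$.

The first projection of $E$ contains a nonzero finite combination $p$ of the $\ell_m$, and a nonzero finite combination $p'$ of the $\ell_m'$. Each application of $L$ lowers the least index that occurs in such a combination by one. Hence the vectors $L^jp$ and $L^jp'$, for all sufficiently large $j$, are linearly independent modulo $\mathcal V$. So $E$ is wide, and Lemma 4.3(a) gives $r\ge2d$.

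If the $T_i$ are unitary, then $\Gamma_Z=\{(Q^*y,y):y\in\mathcal G_Z\}$. For $(p,y)\in K$ we therefore have

$$\langle f(L)p,Q^*y'\rangle=\langle f(X)y,y'\rangle\quad\text{for all }y'\in\mathcal G_Z .$$

Taking $y'=f(X)y$ gives $\|f(X)y\|\le\|f(L)p\|$, which is (5). Lemma 4.3(b) now gives $r\ge2(b-1)$. □

The proof does not give numerical values for $\varepsilon_0$ and $n_0$. Together with the upper bounds, it determines the worst case exactly.

COROLLARY 4.5. *Let $b\ge2$, $n\ge\max(n_0,2b+2)$, and $0\le\varepsilon\le\varepsilon_0$. Then*

$$\min_T\ \max_{f\in\mathcal U}\ \min_{P\in C_T,\ P>0}\ \#\{\varepsilon\text{-outliers of }P^{-1}A_n(f)\}$$

*equals $2\lfloor b/2\rfloor$ when $T$ ranges over the nonsingular matrices, and $2(b-1)$ when $T$ ranges over the unitary matrices. The minima are attained by a punctured sine matrix and by the sine matrix, respectively.*

*Proof.* The lower bounds are Theorem 4.4. The first upper bound follows from Theorem 3.1 and Corollary 3.2, and the second is proved in [5, §4.1]. □

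### 4.3. A transform chosen from a list

Algorithm 1 may pick its transform from a finite list after seeing $A$. Such freedom does not lower the worst case number of outliers. For exact ranks we can prove this with an explicit threshold for $n$.

THEOREM 4.6. *Let $b\ge2$ and $n\ge14b$, and let $\mathcal T$ be a countable set of nonsingular matrices of order $n$. For almost every $f\in\mathcal P_b$,*

$$\operatorname{rank}(A_n(f)-P)\ge2\lfloor b/2\rfloor\quad\text{for all }T\in\mathcal T\text{ and }P\in C_T .$$

*Proof.* It suffices to treat one $T$. We use the following standard facts [16]: projections of semialgebraic sets are semialgebraic and admit semialgebraic sections; a semialgebraic set of positive measure has interior points; and a semialgebraic function on an open set is $C^1$ on a dense open subset.

If the exceptional set has positive measure, these facts give a $C^1$ real diagonal function $\Lambda(f)$ on an open set such that $A_n(f)-T\Lambda(f)T^*$ has rank less than $2d$. Choose a point where this rank takes its largest value $r\le2d-1$, and let $K$ be the kernel there. Let $D(g)=\operatorname{diag}(\lambda_k(g))$ be the derivative of $\Lambda$ at that point in the direction $g$. By Lemma 4.1,

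$$\langle g(L)p,p'\rangle=\langle D(g)T^*p,T^*p'\rangle\qquad(g\in\mathcal P_b;\ p,p'\in K). \tag{13}$$

Taking $g=1$ shows that $\lambda_k(1)=0$ for at most $r$ indices $k$.

Call $k$ *regular* if $\lambda_k(1)\ne0$ and $\lambda_k(1)\lambda_k(xh)=\lambda_k(x)\lambda_k(h)$ for all $h\in\mathcal P_{b-1}$. For regular $k$, induction on the degree gives $\lambda_k(g)=\lambda_k(1)g(\xi_k)$, where $\xi_k=\lambda_k(x)/\lambda_k(1)$.

Let $s$ be the number of irregular indices with $\lambda_k(1)\ne0$, and choose one $h$ that violates the identity for all of them. Then

$$\begin{pmatrix}D(1)&D(h)\\ D(x)&D(xh)\end{pmatrix}$$

has rank at least $n-r+s$. Restricting both arguments of its form to $T^*K\oplus T^*K$ lowers the rank by at most $4r$. By (13), the restricted form is $\langle p_1+h(L)p_2,\ p_1'+Lp_2'\rangle$, which has rank at most $n+2$. Hence $s\le5r+2$, and the total number $s'$ of irregular indices is at most $6r+2$.

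Let $E$ consist of those $p\in K$ with $(T^*p)_k=0$ for all irregular $k$. Then

$$\dim E\ge n-r-s'\ge n-7b+5>\lceil n/2\rceil .$$

So $E$ contains a nonzero vector supported in the first $\lfloor n/2\rfloor$ positions and another supported in the last $\lfloor n/2\rfloor$. A nonzero polynomial in $L$ preserves the midpoint between the first and last nonzero entries of a vector. These two vectors are therefore independent over $\mathbb C[L]$, and $E$ is wide for $Y=L$.

For $p_0,\dots,p_d\in E$, equation (13) gives

$$\Bigl\|\sum_{j=0}^dL^jp_j\Bigr\|^2=\sum_{k\text{ regular}}\lambda_k(1)\Bigl|\sum_{j=0}^d\xi_k^j\,(T^*p_j)_k\Bigr|^2 .$$

Thus $\dim E_d\le n-s'$. But Lemma 4.2 gives $\dim E_d\ge n-r-s'+2d$. Hence $r\ge2d$, a contradiction. □

*Remark.* The lower bounds concern square transforms. They do not cover preconditioners defined through a block of a larger inverse, such as that of [10] or Algorithm 1 with $t<d$. We also leave open whether nonunitary transforms with condition numbers bounded independently of $n$ can leave fewer than $2(b-1)$ outliers.
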